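# Exploiting Decomposability of Evaluation Measures for Determining the Complexity of Sum-of-Ratios Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A micro-averaged evaluation measure is a single ratio and is easy to optimize. A macro-averaged measure is a sum of $p$ ratios, and optimizing such a sum over a polytope is a classical hard problem. For fixed $p$, known approximation schemes need time proportional to $\varepsilon^{-(p-1)}$, whereas known hardness results only exclude a polylogarithmic dependence on $1/\varepsilon$. We close this gap. For every $p\ge2$, the exponent $(p-1)/2$ is achievable, and no smaller one is unless the Strong Exponential Time Hypothesis fails. More generally, we count the directions in which an evaluation function violates decomposability. For every rational function without critical points whose level sets have curvature of constant rank, the optimal exponent is half this number. This also determines the exponents of linear multiplicative programming and shows that the exponent of Vavasis' 1992 algorithm for nonconvex quadratic programming is optimal.

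## 1 Introduction

Low-rank optimization is the task of optimizing a nonlinear function of a few linear quantities over a polytope. For example, the confusion matrices of a randomized classifier are linear in its prediction probabilities, and its F-measure is a nonlinear function of these matrices. Micro-averaging yields one ratio, which can be optimized by linear programming or bisection [4, 16]. Macro-averaging over $p$ labels yields the *sum-of-ratios problem*, which becomes difficult once constraints couple the labels [20]. This problem has been studied in global optimization for decades [19].

The sum-of-ratios problem is NP-hard already for $p=2$ [13]. On the other hand, for fixed $p$ it can be solved up to an error $\varepsilon$ in time polynomial in $1/\varepsilon$ [5, 14, 22]. The best exponent of $1/\varepsilon$ that we know of in this line of work is $p-1$. NP-hardness does not exclude any positive exponent, so the true cost of accuracy has remained open, even for two ratios. There is a similar gap for products of linear functions and for quadratic programs with few negative eigenvalues.

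Single ratios have a property that Rapp, Loza Mencía and Fürnkranz [18] used for inducing multi-label rules. They showed that common micro-averaged measures are *decomposable*: merging optimal rule heads gives an optimal head, and a merged head is optimal only if all its parts are. The reason is the mediant inequality, and the consequence is that an exponential search can be avoided. We ask in how many independent directions a function violates the analogous property that mixing equally good points loses no value, and call that number its *defect* $\nu$.

The main contribution of this work is to prove that the defect determines the cost of accuracy. In Section 3 we show that no exponent below $\nu/2$ is possible under the Strong Exponential Time Hypothesis (SETH). In Section 4 we present an algorithm that attains $\nu/2$ under a constant-rank condition. In Section 5 we evaluate the defect of the classical objectives, all of which meet the condition. For a sum of $p$ ratios it equals $p-1$.

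## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Unless it is called open, a *box* is a product of compact intervals of positive length with rational endpoints.

### 2.1 Low-rank optimization

Fix a box $\Omega\subset\mathbb R^d$. An *evaluation function* $h$ is a quotient of two polynomials with rational coefficients, such that neither its denominator nor its gradient $\nabla h$ vanishes anywhere on $\Omega$.

An instance of the problem $\mathrm{Max}(h)$ consists of a nonempty polytope $P$, given by rational linear inequalities, a rational affine map $C$ with $C(P)\subseteq\Omega$, and an accuracy $\varepsilon\in(0,1/2]$. The task is to find $x\in P$ with
$$h(C(x))\ge h_{max}-\varepsilon,\qquad\text{where } h_{max}=\max_{x'\in P}h(C(x')).$$
The function $h$ is fixed, whereas the dimension of $P$ is arbitrary. Minimization is covered by passing to $-h$.

Let $L$ be the encoding length of $P$ and $C$. The *exponent* of the problem is the infimum of all $\alpha\ge0$ for which it can be solved in time $\varepsilon^{-\alpha}\cdot\mathrm{poly}(L,\log(1/\varepsilon))$.

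SETH [11] states that for every $\delta>0$ there is a $\kappa$ such that the satisfiability of $\kappa$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. Only our lower bounds rely on it.

### 2.2 Evaluation functions

The following objectives are our main examples.

- **Sum of ratios:** $\sum_{i=1}^p a_i/b_i$ with $b_i>0$. Up to the factor $1/p$, the macro-averaged F-measure is the case $a_i=2TP_i$ and $b_i=2TP_i+FP_i+FN_i$.
- **Product:** $\prod_{i=1}^p a_i$ with $a_i>0$.
- **Sum of products:** $\sum_{i=1}^p a_ib_i$, on a box where the sum is positive.
- **Concave quadratic function:** $z-\sum_{i=1}^p y_i^2$.

**Relation to decomposability.** A single ratio satisfies the mediant inequality
$$\min\{h(c),h(c')\}\le h(\lambda c+(1-\lambda)c')\le\max\{h(c),h(c')\},\qquad 0\le\lambda\le1. \tag{1}$$
Hence mixing equally good candidates costs nothing, and the candidates that reach a given value form a convex set. For sums of ratios this fails. The candidates $\frac11+\frac03$ and $\frac03+\frac11$ both have value $1$, but their midpoint has value $\frac{1/2}{2}+\frac{1/2}{2}=\frac12$.

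## 3 Properties of evaluation functions

Mixing two nearby points of a level set loses value if the second derivative of $h$ is positive in the direction that joins them. We count such directions.

**Definition 1 (Defect).** The *curvature form* of $h$ at $c$ is the quadratic form $v\mapsto v^\top\nabla^2h(c)\,v$, restricted to the hyperplane $\nabla h(c)^\perp$. Let $\nu(c)$ be its number of positive eigenvalues. The *defect* of $h$ is $\nu=\max_{c\in\Omega}\nu(c)$. The function $h$ is *regular* if its curvature form has constant rank on a neighborhood of $\Omega$.

If $h$ is regular, then $\nu(c)$ is constant on $\Omega$, because eigenvalues are continuous.

If $\nu\ge1$, a level set contains about $\varepsilon^{-\nu/2}$ points such that the midpoint of any two is worse by at least $\varepsilon$. We use these points to represent truth assignments. Since a small polytope cannot list them all, we write them in a positional system and keep only the joint distributions of a few digits at a time, as in the relaxations of Sherali and Adams [23].

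**Definition 2 (Pseudo-mixture).** Let $\xi_1,\dots,\xi_m$ be *digits* that range over $D=\{0,\dots,B-1\}^\nu$, where $B\ge2$. A *pseudo-mixture of order* $q$ is a family $\mu$ of probability distributions $\mu_S$ on $D^S$, one for each $S\subseteq\{1,\dots,m\}$ with $|S|\le q$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$.

For a polynomial of degree at most $q$ in the coordinates of the digits, we define $\tilde{\mathbb E}$ monomial by monomial. This operator is linear, both in the polynomial and in $\mu$. It is a true expectation on polynomials that involve at most $q$ digits. We write $V_k=\mathbb E|\xi_k-\mathbb E\xi_k|^2$.

A pseudo-mixture need not come from a joint distribution of all digits, so Jensen's inequality is not automatic. The following lemma shows that it holds in a strict form if the base of the positional system exceeds $B$ by a constant factor. It is essential that this factor depends on neither $B$ nor $m$.

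**Lemma 1.** *Let $G$ be a polynomial of degree at most $q$ in $\nu$ variables whose Hessian at $0$ is positive definite. There are an integer $\Lambda\ge2$ and rationals $\sigma,K,r_0>0$, depending only on $G$ and $q$, such that the following holds for all $m$, $B$ and $0<r\le r_0$. Let $w_k=r(\Lambda B)^{-k}$ and $s=\sum_{k=1}^m w_k\xi_k$. Then every pseudo-mixture of order at least $q$ satisfies $|\tilde{\mathbb E}s|\le r$ and*
$$\sigma\sum_{k=1}^m w_k^2V_k\;\le\;\tilde{\mathbb E}\,G(s)-G(\tilde{\mathbb E}s)\;\le\;2Kr^2. \tag{2}$$

*Proof.* Choose $r_0\le1$, $\sigma$ and $K$ such that, at every point $\bar s$ with $|\bar s|\le r_0$, the multilinear forms $G_j=\nabla^jG(\bar s)/j!$ have operator norm at most $K$ and $G_2[v,v]\ge2\sigma|v|^2$. In particular, $\sigma\le K$. Choose $\Lambda$ so large that $\tau=2\sqrt\nu/\Lambda$ satisfies $\tau\le1$ and $2Kq^3\tau\le\sigma$.

Let $\zeta_k=w_k(\xi_k-\mathbb E\xi_k)$ and $R_k=\sqrt\nu Bw_k$. Both $|\zeta_k|$ and $|w_k\xi_k|$ are at most $R_k$. With $w_0=r$, the geometric series gives
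$$\sum_{l>k}R_l\le\frac{\sqrt\nu Bw_k}{\Lambda B-1}\le\tau w_k\qquad\text{for all }k\ge0. \tag{3}$$
In particular, $\bar s=\tilde{\mathbb E}s$ satisfies $|\bar s|\le r$.

Let $\xi_k'$ be an independent copy of $\xi_k$. Distinct integer vectors have distance at least $1$, so
$$\mathbb E|\zeta_k|\le w_k\,\mathbb E|\xi_k-\xi_k'|\le w_k\,\mathbb E|\xi_k-\xi_k'|^2=2w_kV_k. \tag{4}$$

We expand $G$ at $\bar s$, substitute $s-\bar s=\sum_k\zeta_k$, and apply $\tilde{\mathbb E}$. The linear term vanishes, which leaves
$$\tilde{\mathbb E}\,G(s)-G(\bar s)=\sum_{j=2}^q\ \sum_{k_1,\dots,k_j}\mathbb E\,G_j[\zeta_{k_1},\dots,\zeta_{k_j}].$$
Every expectation on the right is a true one. Put $T=\sum_kw_k^2V_k$. The terms with $j=2$ and $k_1=k_2$ sum to a value between $2\sigma T$ and $KT$. We group the remaining terms by $j$ and by their smallest index $k$.

- Suppose $k$ occurs exactly once. By (3) and (4), the absolute values of these terms sum to at most
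$$jK\cdot2w_kV_k\cdot(\tau w_k)^{j-1}\le2jK\tau\,w_k^2V_k.$$
- Suppose $k$ occurs at least twice, so that $j\ge3$. We select two of its positions and bound all other factors using (3) for the index $0$. The absolute values sum to at most
$$j^2K\,w_k^2V_k\,\tau^{j-2}\le j^2K\tau\,w_k^2V_k.$$

Summed over $j$ and $k$, the remaining terms contribute at most $2Kq^3\tau T\le\sigma T$ in absolute value. The middle expression in (2) therefore lies between $\sigma T$ and $2KT$. Finally, $T\le\sum_kR_k^2\le r^2$. ∎

Lemma 1 plays the role that decomposability plays in [18]: a mixture can be as good as a pure candidate only if every digit, considered separately, is pure.

**Theorem 1.** *Let $h$ be an evaluation function with defect $\nu$. Under SETH, the exponent of $\mathrm{Max}(h)$ is at least $\nu/2$.*

*Proof.* Let $\nu\ge1$, and suppose that an algorithm runs in time $\varepsilon^{-(1-\gamma)\nu/2}\,\mathrm{poly}(L,\log(1/\varepsilon))$ for some $\gamma\in(0,1)$. We use two integer constants $q\ge2$ and $\beta\ge1$, which are chosen in Step 4.

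*Step 1: A polynomial surface close to a level set.* The condition $\nu(c)\ge\nu$ is open, so it holds at a rational point $c_0$ in the interior of $\Omega$. Let $h_0=h(c_0)$. There is a rational $d\times\nu$ matrix $M$ whose columns are orthogonal to $\nabla h(c_0)$ and for which $M^\top\nabla^2h(c_0)M$ is positive definite. Choose a rational vector $e$ with $\nabla h(c_0)\cdot e=1$.

By the implicit function theorem, there is an analytic function $f$ near $0\in\mathbb R^\nu$ with $f(0)=0$ and
$$h(c_0+Ms-f(s)e)=h_0.$$
Differentiating this identity shows that $\nabla f(0)=0$, that $\nabla^2f(0)=M^\top\nabla^2h(c_0)M$, and that all Taylor coefficients of $f$ are rational. Let $G$ be the Taylor polynomial of $f$ of degree $q$, and let $\Gamma(s)=c_0+Ms-G(s)e$. For a rational constant $K_1>0$ and all sufficiently small $s$,
$$|h(\Gamma(s))-h_0|\le K_1|s|^{q+1}. \tag{5}$$
Let $\Lambda,\sigma,K,r_0$ be the constants of Lemma 1 for $G$.

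*Step 2: The instance.* Consider a $\kappa$-CNF formula with $n$ variables. Let $B=2^\beta$ and $m=\lceil n/(\nu\beta)\rceil$. After adding unused variables, we split the variables into $m$ groups of size $\nu\beta$. We identify the assignments to group $k$ with the values of the digit $\xi_k$.

Let $P$ consist of all pseudo-mixtures of order $\max\{q,\kappa\}$ with the following property: for every clause, if $S$ is the set of groups it touches, then $\mu_S$ gives probability zero to the tuples that falsify it. This is a polytope with polynomially many variables and constraints. If linear programming shows that $P$ is empty, the formula is unsatisfiable. Otherwise we define $w_k$ and $s$ as in Lemma 1 and put
$$C(\mu)=c_0+M\,\tilde{\mathbb E}s-\big(\tilde{\mathbb E}\,G(s)\big)e.$$
This map is affine in $\mu$. With $\bar s=\tilde{\mathbb E}s$ and $J=\tilde{\mathbb E}\,G(s)-G(\bar s)$, we have $C(\mu)=\Gamma(\bar s)-Je$.

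By Lemma 1, $J\ge0$, and the segment from $\Gamma(\bar s)$ to $C(\mu)$ lies within distance $O(r)$ of $c_0$. We decrease $r_0$ so that (5) holds for $|s|\le r_0$, the segment lies in $\Omega$, and $\nabla h\cdot e\ge1/2$ along it. Then $C(P)\subseteq\Omega$ and
$$h(C(\mu))\le h_0+K_1r^{q+1}-J/2. \tag{6}$$

Let $W=(\Lambda B)^m$. We take for $r$ the largest power of $1/2$ with $r\le r_0$ and $r^{q-1}\le\sigma/(16\kappa K_1W^2)$, and we set
$$\Delta=\frac{\sigma w_m^2}{2\kappa}=\frac{\sigma r^2}{2\kappa W^2}.$$
Then $K_1r^{q+1}\le\Delta/8$ and $\Delta=\Theta\big(W^{-2(q+1)/(q-1)}\big)$. All numbers have $O(n)$ bits, and the instance is built in polynomial time.

*Step 3: The gap.* Suppose that the formula is satisfiable. The point mass at a satisfying assignment belongs to $P$ and has $J=0$. By (5), $h_{max}\ge h_0-\Delta/8$.

Suppose that it is unsatisfiable, and let $\mu\in P$. We claim that $V_k\ge1/(2\kappa)$ for some $k$. Let $\pi_k$ be the probability of a most likely value of $\xi_k$. Then
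$$1-\pi_k\le\Pr(\xi_k\ne\xi_k')\le2V_k.$$
If the claim failed, every digit would differ from its most likely value with probability less than $1/\kappa$. By the union bound, the tuple of most likely values would have positive probability under every $\mu_S$ with $|S|\le\kappa$. These values would then satisfy every clause, which is a contradiction.

Lemma 1 now gives $J\ge\Delta$ for every $\mu\in P$, and (6) gives $h_{max}\le h_0-3\Delta/8$. We can therefore decide satisfiability by running the algorithm with $\varepsilon=\Delta/8$ and testing whether its output has value at least $h_0-\Delta/4$.

*Step 4: The running time.* We have $W^\nu=O\big(2^{n(1+(\log_2\Lambda)/\beta)}\big)$. The total time is thus $2^{\alpha n}\,\mathrm{poly}(n)$ with
$$\alpha=(1-\gamma)\,\frac{q+1}{q-1}\Big(1+\frac{\log_2\Lambda}{\beta}\Big).$$
We first choose $q$, which determines $\Lambda$, and then $\beta$, such that $\alpha\le1-\gamma/2$. Neither choice depends on $\kappa$. This contradicts SETH. ∎

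## 4 Algorithm for regular evaluation functions

For a decomposable measure, the left inequality in (1) makes the set $\{h\ge\theta\}$ convex, so no enumeration is needed. We show that for a regular function this set is locally a union of convex sets indexed by only $\nu$ parameters. Rounding the parameters causes an error of second order, so a grid of mesh about $\sqrt\varepsilon$ suffices.

**Local coordinates.** Let $c_0\in\Omega$ and $\theta_0=h(c_0)$. After permuting coordinates and possibly changing a sign, we write $c=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $c_0=(y_0,z_0)$, where $\partial_zh>0$ on a box around $c_0$. For $(y,\theta)$ near $(y_0,\theta_0)$, the equation $h(y,z)=\theta$ has a unique solution $z=g(y,\theta)$ in that box. There, $h(y,z)\ge\theta$ is equivalent to $z\ge g(y,\theta)$.

Below, derivatives of $g$ are taken with respect to $y$. Differentiating $h(y,g(y,\theta))=\theta$ twice shows that $H=\nabla^2g$ represents the curvature form, multiplied by $-1/\partial_zh$. If $h$ is regular, $H$ therefore has constant rank $\rho$ and exactly $\nu$ negative eigenvalues.

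**Lemma 2.** *Let $h$ be regular. After a rational linear change of the coordinates $y$, there are boxes $Y$ and $\Theta$ with $y_0$ and $\theta_0$ in their interiors, a box $\mathcal U\subset\mathbb R^\nu$, a constant $K$, and functions $g_u(y,\theta)$ for $u\in\mathcal U$, with the following properties.*

*i) For $\theta\in\Theta$, the function $g_u(\cdot,\theta)$ is convex on $\mathbb R^{d-1}$.*

*ii) For each $(y,\theta)\in Y\times\Theta$ there is $u^*\in\mathcal U$ such that, for all $u\in\mathcal U$,*
$$g(y,\theta)\le g_u(y,\theta)\le g(y,\theta)+K|u-u^*|^2.$$

*iii) For rational $u,y,\theta$, the value $g_u(y,\theta)$ can be computed to $t$ bits in time polynomial in $t$ and the input length.*

*Proof.* Choose coordinates $y=(y_1,y_2,y_3)\in\mathbb R^\nu\times\mathbb R^{\rho-\nu}\times\mathbb R^{d-1-\rho}$ in which, at $(y_0,\theta_0)$, the block $H_{11}$ is negative definite and $H_{22}$ is positive definite. Blocks may be empty. These conditions are open, so a rational change suffices. By the Schur complement, the leading $\rho\times\rho$ block of $H$ is nonsingular.

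Let $\pi(y,\theta)$ consist of the first $\rho$ components of $\nabla g$. Then $\Phi(y,\theta)=(\pi(y,\theta),y_3,\theta)$ maps a neighborhood $N$ of $(y_0,\theta_0)$ diffeomorphically onto an open box. We denote the tangent plane of $g(\cdot,\theta)$ at $\bar y$ by
$$\ell(y;\bar y,\theta)=g(\bar y,\theta)+\nabla g(\bar y,\theta)\cdot(y-\bar y).$$
At $y=\bar y$, its Hessian with respect to $\bar y$ equals $-H$. We take $N$ so small that this Hessian is uniformly positive definite on the first block and uniformly negative definite on the second, whenever $(y,\theta),(\bar y,\theta)\in N$.

*The tangent plane depends only on $\pi$ and $\theta$.* Consider a curve in $N$ along which $\pi$ and $\theta$ are constant, and let $\dot y$ be its velocity. The first $\rho$ components of $H\dot y$ vanish. Since $H$ has rank $\rho$, its first $\rho$ rows span its row space, so $H\dot y=0$. The slope $\nabla g$ and the intercept $g-\nabla g\cdot y$ have derivatives $H\dot y$ and $-y\cdot H\dot y$. Both are therefore constant. As $\Phi(N)$ is an open box, any two points with the same $\pi$ and $\theta$ are joined by such a curve.

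*Definition of $g_u$.* Choose a box $\mathcal U\times\mathcal V\times Y_3\times\Theta\subset N$ with $(y_0,\theta_0)$ in its interior. Take a rational $y_3^*\in Y_3$ close to the third block of $y_0$, and define smooth functions $u^*,v^*$ of $(y,\theta)$ by
$$(u^*,v^*,y_3^*,\theta)=\Phi^{-1}(\pi(y,\theta),y_3^*,\theta).$$
By continuity, if $y_3^*$ is close enough and $Y$ and $\Theta$ are small enough, then $Y\times\Theta\subset N$ and $(u^*,v^*)\in\mathcal U\times\mathcal V$ on $Y\times\Theta$. For fixed $y$ and $\theta$, we write
$$\lambda(u,v)=\ell\big(y;(u,v,y_3^*),\theta\big),\qquad g_u(y,\theta)=\max_{v\in\mathcal V}\lambda(u,v).$$
As a maximum of affine functions of $y$, the function $g_u$ satisfies i).

*Property ii).* The points $y$ and $(u^*,v^*,y_3^*)$ have the same tangent plane, so
$$\lambda(u^*,v^*)=g(y,\theta). \tag{7}$$
We differentiate (7) with respect to $y$. The explicit dependence of $\lambda$ on $y$ contributes the common slope, which cancels the right-hand side. What remains is $\nabla_{u,v}\lambda(u^*,v^*)\cdot\partial(u^*,v^*)/\partial y=0$. This Jacobian has full row rank $\rho$, because $y\mapsto\pi$ is a submersion and $\pi\mapsto(u^*,v^*)$ is a local diffeomorphism. Hence $(u^*,v^*)$ is a stationary point of $\lambda$.

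Since $\lambda$ is convex in $u$, we obtain $g_u\ge\lambda(u,v^*)\ge\lambda(u^*,v^*)=g$. Since $\lambda$ is uniformly concave in $v$ and has bounded second derivatives, Taylor's formula gives constants $K_2,\sigma_2>0$ with
$$\lambda(u,v)-g\le K_2|u-u^*|^2+K_2|u-u^*|\,|v-v^*|-\sigma_2|v-v^*|^2\le\Big(K_2+\frac{K_2^2}{4\sigma_2}\Big)|u-u^*|^2.$$
Maximizing over $v$ proves ii).

*Property iii).* The function $g$ is defined by the equation $h(y,z)=\theta$ within a fixed rational polytope, and $\nabla g=-\nabla_yh/\partial_zh$. Thus the relation $g_u(y,\theta)\le\eta$ is expressed by a fixed first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem [2], it is equivalent to a fixed Boolean combination of polynomial inequalities in $(u,y,\theta,\eta)$ with rational coefficients. Bisection on $\eta$ proves iii). ∎

We use the following consequence of the ellipsoid method [9, Section 4.3]. Suppose that a convex function on $\mathbb R^N$ can be evaluated to any precision in polynomial time. Then a point of a given nonempty rational polytope whose value is within $\eta$ of the minimum over that polytope can be found in time polynomial in the encoding length and $\log(1/\eta)$.

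**Theorem 2.** *Let $h$ be a regular evaluation function with defect $\nu$. Then $\mathrm{Max}(h)$ can be solved in time $\varepsilon^{-\nu/2}\cdot\mathrm{poly}(L,\log(1/\varepsilon))$. Under SETH, its exponent is exactly $\nu/2$.*

*Proof.* Apply Lemma 2 at each $c_0\in\Omega$. Choose a rational polytope $X$ with $c_0$ in its interior, so small that it lies in the box of the local coordinates and that all $(y,z)\in X$ satisfy $y\in Y$ and $h(y,z)\in\Theta$. Finitely many such sets cover $\Omega$. They depend only on $h$ and $\Omega$ and are built into the algorithm. It suffices to solve the problem on each nonempty polytope $P_X=\{x\in P:C(x)\in X\}$. We enlarge $K$ so that it also bounds $\partial_zh$ on the box of the local coordinates.

Choose a rational grid of $O(\varepsilon^{-\nu/2})$ points in $\mathcal U$ such that every $u^*\in\mathcal U$ has a grid point $u$ with $K|u-u^*|^2\le\varepsilon/(4K)$. To *test* a value $\theta\in\Theta$, we minimize, for each grid point $u$, the convex function
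$$x\mapsto g_u(y,\theta)-z,\qquad (y,z)=C(x),$$
over $P_X$ up to an error $\varepsilon/(4K)$. The test succeeds if one of the returned points satisfies $h(C(x))\ge\theta$.

Suppose that some point of $P_X$ has value at least $\theta+\varepsilon/2$. At this point, $z-g(y,\theta)\ge\varepsilon/(2K)$. By ii), one of the convex programs has minimum at most $-\varepsilon/(4K)$. The point it returns satisfies $z\ge g_u(y,\theta)\ge g(y,\theta)$, so the test succeeds.

Consequently, each test either finds a point of value at least $\theta$ or proves that the maximum over $P_X$ is less than $\theta+\varepsilon/2$. Starting from any point of $P_X$, we bisect $\Theta$ until its length is at most $\varepsilon/2$. This takes $O(\log(1/\varepsilon))$ tests and yields an $\varepsilon$-optimal point. The last claim follows from Theorem 1. ∎

If $h$ is not regular, we can take $\mathcal U=Y$ and $g_u(y,\theta)=\ell(y;u,\theta)+K'|y-u|^2$ for a sufficiently large constant $K'$. Properties i)–iii) then hold with $u^*=y$. Hence the exponent is at most $(d-1)/2$ for every evaluation function.

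## 5 Evaluation

We now evaluate the defect of the functions in Section 2.2. For the first three families, approximation schemes are usually stated with a relative error, under the assumption that all $a_i$ and $b_i$ are positive affine functions on $P$. We call this the *relative version*. It does not restrict $C(P)$ to a fixed box.

**Theorem 3.** *For every fixed $p$, each of the following problems can be solved in time $\varepsilon^{-\alpha}\cdot\mathrm{poly}(L,\log(1/\varepsilon))$ with the stated $\alpha$. Under SETH, no smaller exponent is possible. In the first four rows, both claims also hold for the relative version.*

| Problem | Exponent $\alpha$ |
|---|---|
| Maximizing or minimizing a sum of $p$ ratios | $(p-1)/2$ |
| Minimizing a product of $p$ factors | $(p-1)/2$ |
| Maximizing a sum of $p$ products | $(p-1)/2$ |
| Minimizing a sum of $p$ products | $p/2$ |
| Minimizing $z-\sum_{i=1}^p y_i^2$ | $p/2$ |

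*Proof.* None of the gradients vanishes. By Theorem 2, it suffices to determine the signatures of the curvature forms.

For a sum of ratios, we describe a direction $(\dot a,\dot b)$ by the coordinates $\varphi_i=(\dot a_i-\dot b_ia_i/b_i)/b_i$ and $\psi_i=\dot b_i/b_i$. The first derivative in this direction is $\sum_i\varphi_i$, and the second is $-2\sum_i\varphi_i\psi_i$. On the hyperplane $\sum_i\varphi_i=0$, the latter equals
$$-2\sum_{i<p}\varphi_i(\psi_i-\psi_p).$$
This form has $p-1$ positive and $p-1$ negative eigenvalues at every point.

For a product $h$, let $\varphi_i=\dot a_i/a_i$. The first derivative is $h\sum_i\varphi_i$. Where it vanishes, the second derivative is $-h\sum_i\varphi_i^2$. Hence $-h$ is regular with defect $p-1$.

A sum of products is a quadratic form $h$ of signature $(p,p)$, and $\nabla h(c)^\perp$ is the orthogonal complement of $c$ with respect to this form. As $h(c)>0$, the restriction has $p-1$ positive and $p$ negative eigenvalues.

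The curvature form of $|y|^2-z$ is positive definite on a space of dimension $p$.

It remains to treat the relative versions. On $\Omega=[1,2]^d$, relative and additive errors agree up to constant factors, so the lower bounds carry over. For the upper bounds, a positive affine function on $P$ takes values between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, since its extrema are attained at vertices. Restricting each of the $d$ functions to an interval $[2^j,2^{j+1}]$ therefore splits $P$ into polynomially many polytopes.

On each of them, a product can be rescaled to the box $[1,2]^p$. For the two kinds of sums, we scale each $b_i$ into $[1,2]$ and compensate in $a_i$. We then scale all $a_i$ by a common power of two, so that the highest of their intervals becomes $[1,2]$ and the others lie in $[0,2]$. The instance now lies in one of $p$ fixed boxes, on which the objective is regular and at least $1/2$. An additive error of $\varepsilon/2$ thus gives a relative error of at most $\varepsilon$. ∎

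**Comparison with known bounds.** For the sum-of-ratios problem, Theorem 3 halves the exponent $p-1$ of [22] and shows that no further reduction is possible under SETH. For the macro-averaged F-measure over a polytope of confusion matrices, every label after the first costs a factor $\varepsilon^{-1/2}$.

Vavasis [24] minimizes quadratic functions with $p$ negative eigenvalues with exponent $p/2$, measuring the error relative to the range of the objective. On a fixed box this range is bounded, so the last row shows that his exponent is optimal under SETH for every $p\ge1$.

**Computational costs.** The constants in Theorem 2 depend on $h$ and may be large. For maximizing a sum of ratios with $a_i,b_i\in[1/R,R]$, the local construction can be replaced by an explicit one. For weights $\omega_i>0$, consider the single ratio
$$h_\omega=\frac{\big(\sum_i\omega_i\sqrt{a_i}\big)^2}{\sum_i\omega_i^2b_i}.$$
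Its numerator is concave and its denominator is linear. It therefore satisfies the left inequality in (1) and can be maximized by bisection and convex programming. By the Cauchy–Schwarz inequality, $h_\omega\le h$.

At an optimal point, let $\omega_i$ be proportional to $Z_i\sqrt{a_i}/b_i$, and draw the index $i$ with probability proportional to $a_i/b_i$. Then
$$h_\omega/h=1-\mathrm{Var}(Z)/\mathbb EZ^2.$$
This is at least $1-\varepsilon$ if all $Z_i$ lie in $[1,1+2\sqrt\varepsilon]$. It thus suffices to fix $\omega_p=1$ and to try the powers of $1+2\sqrt\varepsilon$ between $R^{-3}$ and $(1+2\sqrt\varepsilon)R^3$ for the other weights. This gives $O(1+\varepsilon^{-1/2}\log R)^{p-1}$ single-ratio problems.

## 6 Related work

Approximation schemes are known for sums and products of ratios [5, 22], for products and other quasi-concave functions [8, 12], and for general monotone low-rank functions [14]. They place a grid of mesh about $\varepsilon$ on values or weights. It is also classical that second-order bounds allow a mesh of $\sqrt\varepsilon$. This underlies Vavasis' algorithm [24] and the approximation of convex bodies by polytopes [3, 6], to which our upper bound essentially reduces when $\nu=d-1$. Theorem 2 adds that only the $\nu$ directions of positive curvature must be enumerated, even if they vary from point to point and other directions are flat.

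The fact in Lemma 2 that tangent planes are constant along flat directions is known from differential geometry [10]. The function $h_\omega$ is a scale-invariant form of the quadratic transform [21], and a related biconcave formulation has been used for local optimization of the macro-averaged F-measure [15]. Efficient algorithms for convex losses and for single ratios of the confusion matrix are given in [16].

NP-hardness was proved for quadratic programs with one negative eigenvalue by Pardalos and Vavasis [17], and for products and sums of ratios by Matsui [13] (see also [7]). Matsui's reduction is the closest predecessor of Theorem 1. It already encodes binary variables as digits and enforces integrality through a linearized square, but its base grows with the instance. Lemma 1 loses only a constant factor per digit, however large the digits are, and it applies to curved surfaces of any dimension and degree. This is what makes the exponent exact. Grouping variables in order to encode $n$ of them in $(1+\delta)n$ bits was also used in the SETH lower bound for subset sum [1].

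## 7 Conclusions

In this work, we studied a numerical invariant whose vanishing resembles the decomposability of micro-averaged measures [18]. Under SETH, this invariant determines the optimal exponent of every regular low-rank objective. In particular, the exponent of the sum-of-ratios problem is $(p-1)/2$.

Our lower bounds concern general polytopes, and particular families of polytopes may be easier. For evaluation functions whose curvature changes rank, we have only shown that the exponent lies between $\nu/2$ and $(d-1)/2$. Whether it always equals $\nu/2$ remains open.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for subset sum and bicriteria path. In: SODA (2019)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. 16 (1975)
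4. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. 9 (1962)
5. Depetrini, D., Locatelli, M.: Approximation of linear fractional-multiplicative problems. Math. Program. 128 (2011)
6. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)
7. Freund, R.W., Jarre, F.: Solving the sum-of-ratios problem by an interior-point method. J. Global Optim. 19 (2001)
8. Goyal, V., Ravi, R.: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett. 41 (2013)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
10. Hartman, P., Nirenberg, L.: On spherical image maps whose Jacobians do not change sign. Amer. J. Math. 81 (1959)
11. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. 62 (2001)
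12. Kern, W., Woeginger, G.J.: Quadratic programming and combinatorial minimum weight product problems. Math. Program. 110 (2007)
13. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9 (1996)
14. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. 141 (2013)
15. Narasimhan, H., Pan, W., Kar, P., Protopapas, P., Ramaswamy, H.G.: Optimizing the multiclass F-measure via biconcave programming. In: ICDM (2016)
16. Narasimhan, H., Ramaswamy, H.G., Tavker, S.K., Khurana, D., Netrapalli, P., Agarwal, S.: Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695 (2022)
17. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1 (1991)
18. Rapp, M., Loza Mencía, E., Fürnkranz, J.: Exploiting anti-monotonicity of multi-label evaluation measures for inducing multi-label rules. In: PAKDD (2018). arXiv:1812.06833
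19. Schaible, S., Shi, J.: Fractional programming: the sum-of-ratios case. Optim. Methods Softw. 18 (2003)
20. Schultheis, E., Kotłowski, W., Wydmuch, M., Babbar, R., Borman, S., Dembczyński, K.: Consistent algorithms for multi-label classification with macro-at-k metrics. In: ICLR (2024)
21. Shen, K., Yu, W.: Fractional programming for communication systems, Part I: Power control and beamforming. IEEE Trans. Signal Process. 66 (2018)
22. Shen, P., Zhang, T., Wang, C.: Solving a class of generalized fractional programming problems using the feasibility of linear programs. J. Inequal. Appl. (2017)
23. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990)
24. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57 (1992)
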